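# Sine Fitting Is Universal: A Zero–One Law for Regression Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb Z\to[0,\infty)$ be any loss with $f(0)=0$. The cost of a model $x$ on a set $P$ is $\sum_{p\in P}f(\langle p,x\rangle)$, where points and models lie in $\{-N,\dots,N\}^d$. We determine exactly which losses have $\varepsilon$-coresets of size $d\cdot\mathrm{poly}(\log(dN)/\varepsilon)$. Up to polylogarithmic factors, some root of $f$ must be auto-Lipschitz, and $f(tz)$ must be at most $t^2f(z)$ for positive integers $t$. Monotonicity and lower growth bounds play no role. For every loss that meets the first condition, we also give a formula for the optimal dependence on $d$. One sampling scheme attains all of these upper bounds. It is designed for sine fitting and looks at neither the loss nor the labels.

## 1 INTRODUCTION AND MOTIVATION

**Regression with a general loss.** A linear model is fitted by minimizing
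$$F(x)=\sum_{p\in P}w_p\,f(\langle p,x\rangle),\tag{1}$$
where the $w_p>0$ are weights and a label is stored as an extra coordinate of its point. We would like to replace $P$ by a small weighted subset that preserves (1) for every $x$. At least $d$ points are needed in dimension $d$. We ask for which losses roughly $d$ points are enough.

**Losses that are not monotone.** Regression on angles uses $\sin^2(\omega z)$, and the error of rounding to a grid is $\operatorname{dist}(\omega z,\mathbb Z)^2$. Such losses cannot be compressed at infinite precision. If the real numbers $p_1,\dots,p_n$ are rationally independent, Kronecker's theorem gives a real $x$ for which any chosen term $\sin^2(p_ix)$ dominates the rest. A theory that covers all losses must therefore bound the precision, so we work on an integer grid.

### 1.1 Coresets

For $f(z)=|z|^a$, coresets of size about $d^{\max\{1,a/2\}}$ are classical; see Bourgain et al. (1989). For monotone M-estimators with growth of degree $a$, Musco et al. (2022) obtained size about $d^{1+\max\{1,a/2\}}$, and the same number of labels in active regression. They asked whether the extra factor $d$ can be reduced.

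The closest work is that of Jambulapati et al. (2024). They obtained near-linear size under two hypotheses on $h=\sqrt f$:

- the *auto-Lipschitz* property $|h(z+y)-h(z)|\le Lh(y)$, and
- a polynomial lower bound on growth, which forces approximate monotonicity.

Their Section 1.3 examines how far such hypotheses are necessary. It shows why approximate symmetry and at most quadratic growth are natural, but it gives no characterization.

Some periodic losses are understood separately. Code sparsifiers handle the Hamming loss over finite fields (Khanna et al., 2024). The optimal abelian Cayley sparsifiers of Basu et al. (2026) handle squared sines, and hence their nonnegative mixtures. The rounding error above is not such a mixture in general, because its Fourier coefficients alternate in sign.

For a different problem, estimating $\sum_if(v_i)$ in a stream, zero–one laws were given by Braverman and Ostrovsky (2010) and Braverman et al. (2016). Our two conditions resemble the "predictable" and "slow-jumping" conditions of the latter.

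**The subset-sum argument.** Maalouf et al. (2022) constructed coresets for one-dimensional sine fitting. Their key observation is that a set of integers in $[N]$ with distinct subset sums has only $O(\log N)$ elements. In any larger set, some element is a signed sum of the others, so its loss is controlled by theirs. This uses no convexity or monotonicity. We apply the argument twice: to the possible residuals, ordered by loss, and in an entropy form to the models.

### 1.2 Our Contribution

1. We give a necessary and sufficient condition for near-linear coresets, valid for every loss (Theorem 4).
2. For every loss with an auto-Lipschitz root and constant $\varepsilon$, we determine the coreset size up to polylogarithmic factors and a polynomial change of the grid (Theorem 5). The size does not depend on the number of points, their weights, or the range of the cost.
3. A single sampling scheme attains this size for every such loss (Theorem 6). On the grid, it also removes the extra factor $d$ from active regression (Corollary 15).

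Our results concern size. The algorithms of Musco et al. and Jambulapati et al. accept real inputs and run in polynomial time, and we claim neither property.

## 2 PRELIMINARIES

**Notations.** Let $[m]=\{1,\dots,m\}$ and $\langle N\rangle=\{-N,\dots,N\}$. Logarithms, entropy $H$ and mutual information $I$ are in base 2. A *loss* is a function $f:\mathbb Z\to[0,\infty)$ with $f(0)=0$. An *input* is a finite multiset $P\subseteq\langle N\rangle^d$ with positive weights $w$. A *query* is a vector $x\in\langle N\rangle^d$. Throughout, $0<\varepsilon\le1/2$.

**Definition 1 (Coreset).** An *$\varepsilon$-coreset* is a vector $w'\ge0$ of weights on $P$ whose cost $F'$ satisfies $|F'(x)-F(x)|\le\varepsilon F(x)$ for every query. Let $\mathrm{size}_f(d,N,\varepsilon)$ be the least $m$ such that every input has an $\varepsilon$-coreset with at most $m$ nonzero weights.

**Definition 2 (Stability).** Let $q\ge2$ and $c\ge0$. A loss is *$(q,c)$-stable* if $h=f^{1/q}$ satisfies
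$$|h(z+y)-h(z)|\le\log^c(4M)\,h(y)\qquad\text{for all }M\ge1\text{ and }y,z\in\langle M\rangle.$$
It is *stable* if this holds for some $q$ and $c$.

Adding or subtracting one term at a time gives a triangle inequality. If all terms and partial sums lie in $\langle M\rangle$, and $L=\log^c(4M)$, then
$$f(\pm y_1\pm\dots\pm y_k)\le(Lk)^q\max_if(y_i).\tag{2}$$

**Definition 3 (Growth factor).** $G_f(d,N)$ is the least $G\ge1$ such that $f(tz)\le Gt^2f(z)$ for all $z\in\langle N\rangle$ and all integers $1\le t\le\sqrt d$.

For a stable loss, (2) shows that $G_f(d,N)\le(4dN)^{O(1)}$. Implicit constants depend only on $q$ and $c$. The symbols $\tilde O$ and $\tilde\Omega$ hide a factor $\log^{O(1)}(4dN/\varepsilon)$.

We use Fano's inequality in the following form. If $X$ is uniform on a finite set $\mathcal X$ and can be recovered from $O$ with probability at least $0.99$, then $\log|\mathcal X|\le2I(X;O)$.

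**Problem statement.** A loss has *near-linear coresets* if there is a constant $a$ with $\mathrm{size}_f(d,N,\varepsilon)\le d\,(\log(4dN)/\varepsilon)^a$ for all $d,N,\varepsilon$. Which losses have them?

## 3 CORESETS FOR GENERAL LOSSES

**Theorem 4 (Main result: zero–one law).** *A loss $f$ has near-linear coresets if and only if*

1. *$f$ is stable, and*
2. *for some constant $c'$, we have $f(tz)\le\log^{c'}(4t|z|)\,t^2f(z)$ for all integers $t\ge1$ and $z\ne0$.*

When the second condition fails, the growth factor determines how much larger the coreset must be.

**Theorem 5 (Size for every stable loss).** *If $f$ is $(q,c)$-stable and not identically zero on $\langle N\rangle$, then*
$$\mathrm{size}_f(d,N,\varepsilon)\le\tilde O\!\left(\frac{d\,G_f(d,2dN^2)}{\varepsilon^q}\right),\qquad \mathrm{size}_f(2d,N,\tfrac12)\ge\tilde\Omega\big(d\,G_f(d,N)\big).$$

We prove the upper bound in a stronger form. For $b\in\mathbb Z^P$, put $F_b(x)=\sum_pw_pf(\langle p,x\rangle+b_p)$, so that $F_0=F$. Define $F'_b$ in the same way from $w'$.

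**Theorem 6 (One scheme for all losses).** *Given an input and a budget $m_0$, Algorithm 1 returns random weights $w'$ with at most $m_0$ nonzero entries. Let $f$ be any $(q,c)$-stable loss, and let $b\in\langle 2dN^2\rangle^P$. If $m_0$ exceeds a threshold of order $\tilde O(d\,G_f(d,2dN^2)/\varepsilon^q)$, then with probability at least $0.9$, every query $x$ satisfies*
$$\big|(F'_b(x)-F'_b(0))-(F_b(x)-F_b(0))\big|\le\varepsilon\,\big(F(x)+F_b(0)\big).$$

Taking $b=0$ gives the upper bound of Theorem 5.

In Sections 3.1–3.3 we fix an input of $m$ points, listed by non-increasing weight, and let $P_i$ consist of the first $i$ points. Put
$$W=2dN^2,\qquad M=4mW^2,\qquad \ell=\log(4mdN),\qquad g(z)=\sin^2(\pi z/M).$$
We also fix a $(q,c)$-stable loss $f$, and write $G=G_f(d,W)$ and $L=\log^c(4M)=\ell^{O(1)}$.

### 3.1 Reduction To Sine Waves

The subset-sum argument shows that all residuals are built from logarithmically many integers. Each residual uses only those that cost no more than it does. This is a greedy version of a maximal dissociated set (Tao and Vu, 2006).

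**Claim 7.** *There are $\lambda_1,\dots,\lambda_r\in\langle W\rangle$, with $r\le W$ and $r=O(\ell)$, such that every $z\in\langle W\rangle$ can be written as $z=\sum_j\kappa_j\lambda_j$, where $\kappa_j\in\{0,\pm1\}$ and $f(\lambda_j)\le f(z)$ whenever $\kappa_j\ne0$.*

*Proof.* Scan $\langle W\rangle$ in order of non-decreasing loss. Keep an integer if it is not a $\{0,\pm1\}$-combination of those already kept. This gives the required representations. The kept integers have distinct nonzero absolute values, so $r\le W$.

Suppose that two different subsets of the kept integers had the same sum. After cancelling common elements, the last one kept would be a signed sum of earlier ones, which is impossible. So there are $2^r$ distinct subset sums, all in $\langle rW\rangle$. Hence $2^r\le2W^2+1$. ∎

Next we find a random frequency whose sine wave detects every residual of large loss, and is small on average at residuals of small loss. The construction takes the square root of a smooth density, as in embeddings of flat tori (Haviv and Regev, 2013).

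**Lemma 8.** *Let $\tau>0$, $U\in[m]$, and $\Gamma=5G\,(Lr\lceil4U/\sqrt d\rceil)^q$. There is a random $\theta\in\mathbb Z_M$ such that for every $z\in\langle W\rangle$:*

1. *$\mathbb E\,g(\theta z)\le r^2\big(\Gamma f(z)/\tau+U^{-2}\big)$;*
2. *if $f(z)\ge\tau$, then $\Pr[g(\theta z)>1/4]\ge1/3$.*

*Proof.* Let $n_j$ be the largest integer in $[U]$ with $(n_j-1)^2f(\lambda_j)\le\tau/\Gamma$. By maximality,
$$n_j^{-2}\le\Gamma f(\lambda_j)/\tau+U^{-2}.\tag{3}$$
The function $t\mapsto\max\{n-|t|,0\}$ on $\mathbb Z$ has squared Euclidean norm at least $2n^3/3$. Its difference from its shift by one has squared norm $2n$. Let $\psi$ be the unit vector in $\ell_2(\mathbb Z^r)$ proportional to $\prod_j\max\{n_j-|t_j|,0\}$. Let $\kappa$ represent $z$ as in Claim 7. Shifting one coordinate at a time gives
$$\|\psi(\cdot-\kappa)-\psi\|_2\le\sum_{j:\kappa_j\ne0}\sqrt3/n_j.$$

For $a\in\mathbb Z_M$, let $\phi(a)$ be the norm of the restriction of $\psi$ to the fiber $\{t:\sum_jt_j\lambda_j\equiv a\}$. Then $\|\phi\|_2=1$. The reverse triangle inequality on each fiber gives $\|\phi(\cdot-z)-\phi\|_2\le\|\psi(\cdot-\kappa)-\psi\|_2$.

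Draw $\theta$ with probability $|\hat\phi(\theta)|^2$, where $\hat\phi$ is the unitary Fourier transform. By Parseval's identity,
$$4\,\mathbb E\,g(\theta z)=\|\phi(\cdot-z)-\phi\|_2^2.$$
Part 1 now follows from (3) and Claim 7.

For part 2, suppose that the supports of $\phi$ and $\phi(\cdot-z)$ meet. Then $z\equiv\sum_jt_j\lambda_j\pmod M$ for some integers $|t_j|\le2(n_j-1)$. Since $W+2rUW<M$, this is an equality of integers. Split each $|t_j|$ into at most $\lceil4U/\sqrt d\rceil$ positive integer parts, each at most $\sqrt d$. Every part $t$ satisfies
$$f(t\lambda_j)\le Gt_j^2f(\lambda_j)\le4G\tau/\Gamma.$$
By (2), $f(z)\le4\tau/5$.

So if $f(z)\ge\tau$, the supports are disjoint and $\mathbb E\,g(\theta z)=1/2$. Since $g\le1$, part 2 follows. ∎

### 3.2 Bound On The Packing Numbers

We first treat sine fitting itself. Define
$$B(i,s)=\Big\{x\in\mathbb Z_M^d:\ \sum_{p\in P_i}g(\langle p,x\rangle)\le s\Big\}.$$
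The next lemma says that, on half of the points, the vectors of small sine cost behave in few different ways. Its proof replaces the count of subset sums by the entropy of a random signed sum. Bounding packing numbers by adding noise is the principle behind the dual Sudakov inequality; see Jambulapati et al. (2023).

**Lemma 9.** *There is a set $R\subseteq P$ with $|R|\ge m/2$, not depending on $f$, such that the following holds for all $i\in[m]$ and $s\ge1$. The set $B(i,s)$ can be partitioned into at most $2^{C_0\ell^3ds/m}$ cells, such that $g(\langle p,x-x'\rangle)\le1/4$ whenever $p\in R\cap P_i$ and $x,x'$ share a cell. Here $C_0$ is an absolute constant.*

*Proof.* It suffices to treat the powers of two $s\in[1,2m)$, of which there are at most $\ell$. Fix one, and put $T=m/(512\ell s)$ and $D=d\log M$.

**Constructing the noise.** Start with the random vector $Y=0$ in $\mathbb Z_M^d$, and run stages $i=m,m-1,\dots,1$. In stage $i$, repeat the following step while it is possible:

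> Choose a random $X\in B(i,s)$, independent of everything so far, with $H(Y+X)>H(Y)+D/T$. Replace $Y$ by $Y+\sigma X$, where $\sigma$ is a fresh uniform sign.

The law of $Y$ is always symmetric, so $H(Y-X)=H(Y+X)$. Conditioning on $\sigma$ then gives $H(Y+\sigma X)\ge H(Y+X)$. Thus each step raises the entropy by more than $D/T$. The entropy never exceeds $D$, so there are at most $T$ steps over all stages.

Let $Y_i$ be the noise at the end of stage $i$. Every $X\in B(i,s)$ that is independent of $Y_i$ satisfies
$$I(X;X+Y_i)=H(X+Y_i)-H(Y_i)\le D/T.\tag{4}$$

**Choosing $R$.** When $X$ is added in stage $i$, charge $\mathbb E\,g(\langle p,X\rangle)$ to every $p\in P_i$. One step charges at most $s$ in total. The total charge over all steps and all values of $s$ is therefore at most $m/512$. Let $R$ be the set of points whose total charge is at most $1/256$. Then $|R|\ge m/2$.

For fixed integers $z_j$ and independent uniform signs $\sigma_j$,
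$$1-2\,\mathbb E\,g\Big(\sum_j\sigma_jz_j\Big)=\prod_j\big(1-2g(z_j)\big)\ge1-2\sum_jg(z_j).$$
A point $p\in P_i$ was charged for every summand of $Y_i$. So for $p\in R\cap P_i$ we have $\mathbb E\,g(\langle p,Y_i\rangle)\le1/256$, and Markov's inequality gives
$$\Pr\big[g(\langle p,Y_i\rangle)\le1/64\big]\ge3/4.\tag{5}$$

**Counting cells.** If $R\cap P_i$ is empty, one cell suffices. Otherwise consider the pseudometric
$$\max_{p\in R\cap P_i}\sqrt{g(\langle p,x-x'\rangle)}.$$
Let $\mathcal X\subseteq B(i,s)$ be a maximal set with pairwise distances greater than $1/4$, and let $X$ be uniform on $\mathcal X$. Form $u$ observations $O_1,\dots,O_u$ by adding independent copies of $Y_i$ to $X$.

Call $x$ *consistent* if, for each $p\in R\cap P_i$, more than half of the observations satisfy $g(\langle p,O_a-x\rangle)\le1/64$. By (5), Hoeffding's inequality and a union bound, $X$ is consistent with probability at least $0.99$ for some $u=O(\ell)$. Any two majorities intersect, so two consistent vectors are within distance $1/4$. Hence $X$ can be recovered whenever it is consistent.

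The observations are independent given $X$. So Fano's inequality and (4) yield
$$\log|\mathcal X|\le2\sum_{a=1}^uI(X;O_a)\le2uD/T=O(\ell^3ds/m).$$
Assign each vector of $B(i,s)$ to a nearest element of $\mathcal X$. The resulting cells have diameter at most $1/2$, as required. ∎

We now show that the same set $R$ works for $f$.

**Lemma 10.** *There is $\alpha\le\ell^{O(1)}dG/m$ such that the following holds if $\alpha\le1$. Let $s>0$ and $\gamma\in(0,1]$. Let $\mathcal X$ be a set of queries with $F(x)\le s$, such that for all distinct $x,x'\in\mathcal X$, some $p\in R$ has $w_pf(\langle p,x-x'\rangle)>\gamma s$. Then $\log|\mathcal X|\le\alpha/\gamma$.*

*Proof.* Assume that $|\mathcal X|\ge2$. Put $\Lambda=(Lr)^q$, $\tau_j=f(\lambda_j)$, and
$$Q_j=\{p\in P:\ \Lambda w_p\tau_j>\gamma s\}.$$
Discard the indices $j$ for which $Q_j$ is empty. Each remaining $Q_j$ is one of the prefixes $P_i$, and has $\tau_j>0$. For each such $j$, draw $k$ independent frequencies from Lemma 8 with threshold $\tau_j$. The parameter $U$ is chosen below.

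For a suitable $k=O(\ell)$, part 2 of Lemma 8 and a union bound show that the following event has probability at least $3/4$:

> (∗) For every $j$ and every $z\in\langle W\rangle$ with $f(z)\ge\tau_j$, some frequency $\theta$ drawn for $j$ has $g(\theta z)>1/4$.

Let $x\in\mathcal X$, and let $\theta$ be drawn for $j$. On $Q_j$ we have $1/\tau_j<\Lambda w_p/(\gamma s)$. So part 1 of Lemma 8 gives
$$\mathbb E\sum_{p\in Q_j}g(\langle p,\theta x\rangle)\le r^2\Big(\frac{\Gamma\Lambda}{\gamma}+\frac m{U^2}\Big)=:S.$$
Call $x$ *light* if this sum is at most $s'=8rkS$ for every drawn frequency. Each $x$ is light with probability at least $7/8$. Hence, with probability at least $3/4$, more than half of $\mathcal X$ is light. Fix frequencies for which this and (∗) both hold.

For a light $x$, and each $\theta$ drawn for each $j$, record the cell of $B(|Q_j|,s')$ that contains $\theta x$. We claim that this record determines $x$.

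Let $x\ne x'$ be light. Take $p$ from the hypothesis and put $z=\langle p,x-x'\rangle\in\langle W\rangle$. Let $\lambda_j$ have the largest loss among the terms representing $z$. By Claim 7 and (2),
$$\tau_j\le f(z)\le\Lambda\tau_j.$$
The second inequality shows that $p\in R\cap Q_j$. The first, with (∗), gives a frequency drawn for $j$ with $g(\theta z)>1/4$. So $\theta x$ and $\theta x'$ lie in different cells, which proves the claim.

By Lemma 9, the number $n'$ of light queries therefore satisfies
$$\log n'\le rk\cdot\frac{C_0\ell^3ds'}m\le C_1\ell^9d\Big(\frac{\Gamma\Lambda}{m\gamma}+\frac1{U^2}\Big),$$
for an absolute constant $C_1\ge1$. Choose
$$U=\big\lceil(2C_1\ell^9d)^{1/2}\big\rceil,\qquad\alpha=4C_1\ell^9d\,\Gamma\Lambda/m.$$
Then $\Gamma\le\ell^{O(1)}G$. Also $\alpha\le1$ implies $U\le m$, as Lemma 8 requires. We obtain $\log n'\le\alpha/(4\gamma)+1/2$. Since $n'>|\mathcal X|/2\ge1$, we have $\log n'\ge1$, and so $\log|\mathcal X|\le2\log n'\le\alpha/\gamma$. ∎

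### 3.3 Bound On The Sampling Error

We apply repeated random halving (Talagrand, 1990) to the set $R$.

> **Algorithm 1: Universal-Coreset$(P,w,N,m_0)$**
>
> 1. While $|P|>m_0$:
>    - Let $R$ be the set given by Lemma 9 for the current input.
>    - For each $p\in R$, draw a uniform sign $\sigma_p$ and set $w_p:=(1+\sigma_p)w_p$.
>    - Delete the points of weight zero.
> 2. Return $w$.

The following chaining estimate turns packing numbers into a bound on the error. It is proved in Appendix A.

**Claim 11.** *Let $q\ge2$, $\eta\in(0,1/2]$ and $|R|\le m$. Let $V\subset[0,\infty)^R$ be finite, with $\|v\|_q\le1$ for all $v\in V$. Suppose that for every $\delta\in(0,1]$, each subset of $V$ with pairwise $\ell_\infty$ distances greater than $\delta$ has at most $2^{(\eta/\delta)^q}$ elements. Fix $\bar v\in V$ and $\beta\ge1$, and put $J=\lceil\log m\rceil+1$. With probability at least $1-2Je^{-\beta}$ over independent uniform signs,*
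$$\max_{v\in V}\Big|\sum_{p\in R}\sigma_p(v_p^q-\bar v_p^q)\Big|\le O\big(\eta J\sqrt\beta\big).$$

**Lemma 12 (One round).** *There is a constant $a=a(q,c)$ with the following property. Put $e(m)=\ell^a(dG/m)^{1/q}$, and let $b\in\langle W\rangle^P$. If $e(m)\le1$, then with probability at least $1-1/m$, every query $x$ satisfies*
$$\Big|\sum_{p\in R}\sigma_pw_p\big(f(\langle p,x\rangle+b_p)-f(b_p)\big)\Big|\le e(m)\big(F(x)+F_b(0)\big).$$

*Proof.* If $F(x)+F_b(0)=0$, every term vanishes by (2). Otherwise, let the *level* of $x$ be the least number $s=2^i$, $i\in\mathbb Z$, with $s\ge F(x)+F_b(0)$.

The quantity $A=F_b(0)+\max_pw_pf(\langle p,x\rangle)$ takes at most $m(2W+1)$ values, and $A\le s<2mA$. So there are only $2^{O(\ell)}$ levels.

Fix a level $s$. For each query with $F(x)\le s$, define
$$v_p(x)=\frac1{2L}\Big(\frac{w_pf(\langle p,x\rangle+b_p)}s\Big)^{1/q},\qquad p\in R.$$
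Stability and Minkowski's inequality give $\|v(x)\|_q\le(1+L)/(2L)\le1$. Stability also gives
$$|v_p(x)-v_p(x')|^q\le w_pf(\langle p,x-x'\rangle)/s.$$
Put $\eta=\alpha^{1/q}$. For $a$ large enough, $e(m)\le1$ ensures $\eta\le1/2$. Lemma 10 with $\gamma=\delta^q$ then verifies the hypothesis of Claim 11.

Apply the claim with $\bar v=v(0)$ and a sufficiently large $\beta=O(\ell)$, and take a union bound over the levels. The error at level $s$ is $O((2L)^qs\,\eta\,\ell^{3/2})$. Since $s<2(F(x)+F_b(0))$, the lemma follows. ∎

*Proof of Theorem 6.* Write $e(m)=\log^a(4mdN)(dG/m)^{1/q}$. For $u\ge1$,
$$e(um_0)\le e(m_0)\,u^{-1/q}(1+\log u)^a.$$
Consider any sequence of sizes above $m_0$ in which each is at most $7/8$ of the previous one. The values $e(m)$ along it sum to $O(e(m_0))$. A threshold of the stated order makes this sum at most $\varepsilon/20$ and ensures $m_0\ge480$.

A round of current size $m$ *fails* if it deletes fewer than $m/8$ points, or if the conclusion of Lemma 12 fails for the shift $b$ or for the shift $0$. Given the past, this has probability at most $e^{-m/16}+2/m\le3/m$. The sizes shrink geometrically until the first failure. So the probability of any failure is at most $24/m_0\le0.05$.

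Under the current weights, $F_b(0)$ is a nonnegative martingale. By the maximal inequality, it never exceeds 20 times its initial value, except with probability $0.05$.

Suppose that neither bad event occurs. Lemma 12 with shift $0$ keeps the current value of $F(x)$ at most $e^{\varepsilon/20}\le2$ times its initial value. Summing Lemma 12 with shift $b$ over the rounds bounds the total error by $(\varepsilon/20)(2F(x)+20F_b(0))$. ∎

### 3.4 Lower Bounds

Both constructions use unit weights and points in $\{0,1\}^d$. The first adapts the bipartite obstruction to sparsifying two-variable constraints (Filtser and Krauthgamer, 2017). A sparse coreset makes the cost exactly additive on certain queries, and this forces $f$ to be nearly additive.

**Lemma 13.** *Let $f$ be any loss, let $\eta\in(0,1]$, and let $k\ge2$ be even. If $\mathrm{size}_f(2k,N,\eta/8)\le k^2/2$, then*
$$|f(z+y)-f(z)|\le\eta f(z)+kf(y)\qquad\text{for all }y,z\in\langle N\rangle.$$

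*Proof.* Let $P=\{e_i+e_{k+j}:i,j\in[k]\}$, where the $e_i$ are unit vectors, and put $\varepsilon=\eta/8$. Take an $\varepsilon$-coreset with at most $k^2/2$ points. For some $i$ and some $T\subseteq[k]$ of size $k/2$, it omits $e_i+e_{k+j}$ for every $j\in T$.

Put $x_1=ze_i$ and $x_2=y\sum_{j\in T}e_{k+j}$. No coreset point meets the supports of both queries, so $F'(x_1+x_2)=F'(x_1)+F'(x_2)$. The coreset guarantee for these three queries implies
$$|F(x_1+x_2)-F(x_1)-F(x_2)|\le4\varepsilon\,(F(x_1)+F(x_2)).$$
The left side equals $\frac k2|f(z+y)-f(z)-f(y)|$. Also $F(x_1)=kf(z)$ and $F(x_2)=k^2f(y)/2$. Hence $|f(z+y)-f(z)|\le\eta f(z)+(1+k/2)f(y)$. ∎

The second construction uses the polynomial set systems of Nisan and Wigderson (1994) to make every point indispensable. It proves the lower bound of Theorem 5.

**Lemma 14.** *Let $f$ be $(q,c)$-stable and not identically zero on $\langle N\rangle$. Put $K=(q\log^c(4dN))^q$. Then $\mathrm{size}_f(2d,N,1/2)\ge d\,G_f(d,N)/(16K)$.*

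*Proof.* Choose $t\le\sqrt d$ and $z\in\langle N\rangle$ with $f(z)>0$ and $\rho:=f(tz)/f(z)=t^2G_f(d,N)$. Put $n=\lfloor\rho/(4K)\rfloor$. If $n=0$, the claimed bound is less than $d$. It holds because a coreset for the $2d$ unit vectors must keep all of them.

Suppose that $n\ge1$. By (2), $\rho\le K(t/q)^q$, so $t>q$ and $n\le t^q$. Take a prime field $\mathbb F$ with $t\le|\mathbb F|\le2t$, and a set $E\subseteq\mathbb F$ of size $t$. Choose $n$ distinct polynomials of degree less than $\lceil q\rceil$. Our points are the indicator vectors of their graphs in $E\times\mathbb F$. Each point has $t$ ones, two distinct points share at most $q$ ones, and the dimension is at most $2t^2$.

Consider a $1/2$-coreset. Fix an element of $E$, and let a query equal $z$ on all coordinates above it and $0$ elsewhere. Every point has loss $f(z)$ on this query. So the coreset has total weight at most $3n/2$.

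If the coreset omitted a point $p$, then (2) would give
$$F'(zp)\le\tfrac32nKf(z)\le\tfrac38f(tz)<\tfrac12F(zp),$$
a contradiction. So all $n\ge\rho/(8K)$ points are needed.

Finally, place $\lfloor d/t^2\rfloor\ge d/(2t^2)$ copies of this input on disjoint coordinates. Since $f(0)=0$, the argument applies to each copy separately. ∎

*Proof of Theorem 4.* The two conditions give $G_f(d,2dN^2)=\tilde O(1)$, so they are sufficient by Theorem 6.

Conversely, suppose that $f$ has near-linear coresets. Then there is a constant $q\ge2$ such that, for all $N$ and $\eta$, the hypothesis of Lemma 13 holds for some even $k\le(\log(4N)/\eta)^{q-1}$. Fix $y,z\in\langle N\rangle$, and put
$$A=f(z)^{1/q},\qquad A'=f(z+y)^{1/q},\qquad B=\log(4N)\,f(y)^{1/q}.$$
Lemma 13 gives $|A'^q-A^q|\le\eta A^q+\eta^{1-q}B^q$ for every $\eta\in(0,1]$. There are three cases.

- If $B=0$, letting $\eta\to0$ gives $A'=A$.
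- If $B\ge A$, taking $\eta=1$ gives $A'^q\le3B^q$. Hence $|A'-A|\le2B$.
- If $0<B<A$, taking $\eta=B/A$ gives $A^{q-1}|A'-A|\le|A'^q-A^q|\le2A^{q-1}B$.

In every case $|A'-A|\le2B$, so $f$ is $(q,2)$-stable.

It remains to prove the second condition. If $f(z)=0$, it follows from (2). Otherwise, Lemma 14 and the assumed coreset size give $G_f(d,N)\le\log^{O(1)}(4dN)$ for $d=t^2$ and $N=|z|$, which is the required bound. ∎

## 4 REMARKS AND EXTENSIONS

**Active regression.** Suppose that each point has a hidden label $y_p\in\langle dN^2\rangle$. We wish to minimize $\sum_pw_pf(\langle p,x\rangle-y_p)$ over the queries while reading few labels.

**Corollary 15.** *For every $(q,c)$-stable loss, $\tilde O(d\,G_f(d,8dN^2)/\varepsilon^q)$ non-adaptively chosen labels suffice to find a $(1+\varepsilon)$-approximate minimizer with probability at least $0.9$.*

*Proof.* Run Algorithm 1 with grid parameter $2N$ and a budget suitable for error $\varepsilon'$. Read the labels of the sampled points, and let $\hat x\in\langle N\rangle^d$ minimize the sampled cost.

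Let $x^*$ be a true minimizer. Put $b_p=\langle p,x^*\rangle-y_p$ and $x=\hat x-x^*\in\langle2N\rangle^d$. Then $F_b(0)$ is the optimal cost, $F_b(x)$ is the cost of $\hat x$, and $F'_b(x)\le F'_b(0)$. Theorem 6 gives
$$F_b(x)-F_b(0)\le\varepsilon'\big(F(x)+F_b(0)\big).$$
By (2), $F(x)\le K'(F_b(x)+F_b(0))$ for some $1\le K'=\tilde O(1)$. Taking $\varepsilon'=\varepsilon/(6K')$ yields $F_b(x)\le(1+\varepsilon)F_b(0)$. ∎

If $f$ is even and $f^{1/q}$ is subadditive, then $f$ is $(q,0)$-stable and $G_f\le d^{q/2-1}$. Both the coreset size and the number of labels are then $\tilde O(d^{q/2}/\varepsilon^q)$. On the grid, this saves a factor $d$ over Musco et al. (2022), and it needs no monotonicity.

**Examples.**

- Let $h$ be any even subadditive loss, and let $0<a\le2$. Then $h^a$ has coresets of size $\tilde O(d/\varepsilon^2)$. This includes $\operatorname{dist}(\omega z,\mathbb Z)^2$, uniformly in $\omega$.
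- For irrational $\omega$ and $N\ge2\sqrt d$, Dirichlet's approximation theorem shows that $\sin^4(\pi\omega z)$ has $G_f=\Theta(d)$. Its optimal size at constant error is therefore $d^2$, up to logarithms.
- For a positive integer $A$, the loss $\min\{z^4,A^4\}$ has $G_f=\Theta(\min\{d,A^2\})$. Its optimal size at constant error is $d\min\{d,A^2\}$, up to logarithms.
- The loss $z^2(2+(-1)^z)$ is within a factor 3 of least squares, but it is not stable. Lemma 13, with $y=1$ and odd $z$, gives $\mathrm{size}_f(2k,N,1/8)>k^2/2$ for every even $k$ with $2\le k<(N-1)^2$.

**Other definitions of near-linear size.** Our hard inputs are unweighted and have $d^{O(1)}$ points. So Theorem 4 is unchanged if inputs must be unweighted, or if the size may contain a factor polylogarithmic in $|P|$.

## 5 CONCLUSION, NOVELTY, AND FUTURE WORK

**Conclusion.** At finite precision, a loss has near-linear coresets exactly when it is stable and grows at most quadratically along integer multiples, up to logarithms. For a stable loss, faster growth increases the size by the factor $G_f$.

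**Novelty.** Maalouf et al. (2022) used subset sums to bound the sensitivities of one loss in one dimension. Here subset sums reduce every stable loss to sine fitting, and their entropy form bounds the packing numbers of sine fitting in any dimension. Together, these two steps give a sample that does not depend on the loss.

**Future work** includes (i) deciding for which losses such coresets can be found in polynomial time, (ii) determining the best dependence on $\varepsilon$ and on the logarithms, and (iii) finding the optimal size for losses that are not stable.

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Claim 11

We use chaining with a separate stopping time for each coordinate, in the manner of Ossiander (1987).

Put $\delta_j=2^{1-j}\eta$ for $0\le j\le J$. A maximal $\delta_j$-separated subset of $V$ is a $\delta_j$-net with at most $2^{(\eta/\delta_j)^q}$ elements. For $j=0$ this bound is less than 2, so we may take the net $\{\bar v\}$. For $v\in V$, let $v^{(j)}$ be a nearest point of the $j$th net. The list $(v^{(0)},\dots,v^{(j)})$ takes at most $2^{2(\eta/\delta_j)^q}$ values.

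For a coordinate $p$, let $j(p)$ be the first $j$ with $v^{(j)}_p>\delta_j/\eta$, or $J$ if there is none. For $1\le j\le J$, define
$$\Delta_{j,p}=\big((v^{(j)}_p)^q-(v^{(j-1)}_p)^q\big)\,\mathbf 1[j\le j(p)].$$
The vector $\Delta_j$ is determined by the list up to $j$, and
$$v_p^q-\bar v_p^q=\sum_{j=1}^J\Delta_{j,p}+\Big(v_p^q-\big(v^{(j(p))}_p\big)^q\Big).$$

**The remainder.** Suppose that the threshold is crossed at $j=j(p)$. Then $|v_p-v^{(j)}_p|\le\delta_j<\eta v^{(j)}_p$. Hence $v^{(j)}_p\le2v_p$, and the remainder has absolute value at most $q2^q\eta v_p^q$. If the threshold is never crossed, its absolute value is at most $q\delta_J\le q\eta/m$. So the absolute remainders sum to $O(\eta)$.

**The increments.** Let $1\le j\le j(p)$, and put $a_p=\max\{v^{(j)}_p,v^{(j-1)}_p\}$. These two entries differ by at most $3\delta_j$, and $v^{(j-1)}_p\le2\delta_j/\eta$. Hence $a_p\le4\delta_j/\eta$, and
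$$\Delta_{j,p}^2\le9q^2\delta_j^2a_p^{2q-2}\le9q^2\delta_j^2(4\delta_j/\eta)^{q-2}a_p^q.$$
Since $\sum_pa_p^q\le2$, we get $\|\Delta_j\|_2^2=O\big(\eta^2(\delta_j/\eta)^q\big)$.

Apply Hoeffding's inequality and a union bound over the lists. With probability at least $1-2e^{-\beta}$, every possible $\Delta_j$ satisfies
$$|\langle\sigma,\Delta_j\rangle|\le\|\Delta_j\|_2\sqrt{2\beta+4(\eta/\delta_j)^q}=O\big(\eta\sqrt\beta\big),$$
where we used $\delta_j\le\eta$. Summing over $j\in[J]$ and adding the remainder proves the claim. ∎
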